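# How much induction does linear time need? Cut and induction in 2-sequent calculi for until-free temporal logic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Martini, Masini and Zorzi gave a 2-sequent calculus for until-free linear temporal logic in which $\Box$ and $\Diamond$ obey quantifier rules and temporal induction has the form it has in Peano arithmetic. We measure its cut and induction formulas as in arithmetic, by quantifier alternation. For the future-only calculus the hierarchy collapses: every derivable sequent has a derivation whose cut and induction formulas are all $\Sigma_2$. The bound is exact, since $\Pi_2$ induction does not prove that time is linear, and we determine all inclusions among the fragments $\mathrm I\Sigma_n$ and $\mathrm I\Pi_n$. The collapse is expensive: at every fixed level $k\ge2$, one more alternation reduces the size needed to derive certain sequents from at least $2^n$ to $O(n^k)$. The calculus with unbounded past, which we show complete for the integers, behaves differently. Its induction hierarchy is strict, and the alternation of its cut formulas cannot be bounded.

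*Mathematics Subject Classification:* 03B44, 03F05, 03F20.

*Keywords:* temporal logic, 2-sequents, fragments of induction, partial cut elimination, speed-up.

## 1 Introduction

Induction is the main obstacle to cut elimination in temporal logic. This is especially visible in the calculus $2_{\mathsf{LTL}}$ of Martini, Masini and Zorzi [11]. Its formulas carry *positions*, which behave like terms: $\Box$ and $\Diamond$ quantify over them, "next" adds one, and temporal induction is Gentzen's rule for arithmetic. In [11, §5.7] the authors exhibit a cut that is blocked by this rule. They state, without a full proof, that cuts of unbounded rank are needed, and compare the situation with Peano arithmetic.

The comparison suggests a question. The rank used in [11] counts every connective, whereas arithmetic is stratified by quantifier alternation. There the fragments $\mathrm I\Sigma_n$ form a strict hierarchy, and $\mathrm I\Sigma_n$ coincides with $\mathrm I\Pi_n$ [6]. *What are the fragments $\mathrm I\Sigma_n$ and $\mathrm I\Pi_n$ of linear time?* We obtain the following answers.

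1. In $2_{\mathsf{LTL}}$, cuts and inductions on $\Sigma_2$ formulas suffice. Counting the induction-free system, there are exactly six fragments. In particular, $\mathrm I\Sigma_1$ and $\mathrm I\Pi_1$ are incomparable, and $\mathrm I\Pi_2$ is incomplete (Theorems 5.3, 5.4 and 5.6).
2. In the same calculus, no bound on the *nesting* of $\Box$ and $\Diamond$ in cut formulas suffices. This proves the assertion of [11] in a stronger form (Theorem 6.4).
3. Beyond $\Sigma_2$, each further alternation proves nothing new but gives an exponential speed-up (Theorem 6.6).
4. In the calculus with unbounded past of [11, §6], the hierarchy is strict and cuts of unbounded alternation are needed (Theorem 7.2). We also show that this calculus is complete for the integers, which answers a question left open there (Proposition 7.1).

Earlier work on positions obtains normalization in natural deduction [3], or cut elimination by an infinitary rule [4]. Other calculi for linear time use invariant rules or loops [1], or cyclic proofs [10]. Here we keep the calculus fixed and ask which of its inductions are needed. The closest precedent we know is the work of Andréka, Németi and Sain [2], who compare first-order methods of program verification through nonstandard models of time. Hetzl and Wong [7] use models of weak arithmetics to study the choice of induction formulas. Kołodziejczyk, Michalewski, Pradic and Skrzypczak [8] show that Büchi's complementation theorem is equivalent to $\Sigma^0_2$ induction over $\mathsf{RCA}_0$. Their result concerns induction in the metatheory, and we do not use it.

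It is also known that temporal formulas have normal forms of bounded alternation [14]. This does not settle our question, because the equivalence with a normal form is itself proved by induction. Our analysis by first and last occurrences of letters follows the idea of *rankers*, which Weis and Immerman [16], building on [13], used to separate the alternation levels of two-variable logic. The speed-up adapts pointer chasing from communication complexity [12]. The additional task in both cases is to construct a model that refutes a sequent while satisfying every induction in a proposed derivation.

Sections 2 and 3 introduce the formula classes and the calculi, and Section 4 gives a semantics in which induction may fail. Section 5 proves the collapse, Section 6 studies its cost, and Section 7 adds the past.

## 2 Preliminary notions

*Future formulas* are built from atoms with $\neg,\wedge,\vee,\to$ and $\circ$ (next), $\Box$ (always), $\Diamond$ (eventually). The language with past also has their mirror images $\bullet,\blacksquare,\blacklozenge$.

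We call $\Box,\blacksquare$ *universal quantifiers* and $\Diamond,\blacklozenge$ *existential quantifiers*. A formula without quantifiers is *open*. The *depth* of a formula is its maximal nesting of quantifiers, and its *radius* is its maximal nesting of $\circ$ and $\bullet$. The *size* of a formula or derivation is its number of symbols, an atom counting as one. A *positive combination* uses only $\wedge$ and $\vee$.

The *normal form* of a formula is obtained by eliminating $\to$ and pushing $\neg,\circ,\bullet$ down to the atoms. Negation dualizes what it crosses, while $\circ$ and $\bullet$ commute with everything. Depth, radius and the number of quantifiers are unchanged.

**Definition 2.1.** Consider the sequences of quantifiers along the branches of the normal form of $A$, read from the root.

- $A$ is $\Sigma_n$ if each sequence splits into $n$ possibly empty blocks, alternately existential and universal, starting with an existential block. The class $\Pi_n$ is defined dually.
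- The *level* of $A$ is the largest number of maximal existential or universal blocks in one of these sequences. We write $\mathcal B_n$ for the class of formulas of level at most $n$.

The class $\mathcal B_n$ is closed under subformulas, propositional connectives, $\circ$ and $\bullet$, and
$$\Sigma_n\cup\Pi_n\subseteq\mathcal B_n\subseteq\Sigma_{n+1}\cap\Pi_{n+1}.$$

We write $\mathrm{Ind}(A)$ for $A\wedge\Box(A\to\circ A)\to\Box A$, and $\mathrm{PInd}(A)$ for $A\wedge\blacksquare(A\to\bullet A)\to\blacksquare A$.

## 3 2-sequent calculi with restricted induction

### 3.1 The calculi

We recall the systems of [11]. A *position* of $2_{\mathsf{LTL}}$ is a pair $\langle n,S\rangle$, where $n\in\mathbb N$ and $S$ is a finite subset of a denumerable set of *tokens*. Put
$$\langle n,S\rangle\oplus\langle m,T\rangle=\langle n+m,S\cup T\rangle.$$
We abbreviate $\langle n,\varnothing\rangle$ by $n$ and $\langle0,\{x\}\rangle$ by $x$.

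Sequents consist of future formulas with positions, written $A^s$. The calculus has the axioms $A^s\vdash A^s$, cut, and the structural and propositional rules of Gentzen's LK. The active formulas of a cut or a propositional rule share one position. The temporal rules are

$$\frac{\Gamma,A^{s\oplus t}\vdash\Delta}{\Gamma,(\Box A)^s\vdash\Delta}\qquad
\frac{\Gamma\vdash A^{s\oplus x},\Delta}{\Gamma\vdash(\Box A)^s,\Delta}\qquad
\frac{\Gamma,A^{s\oplus x}\vdash\Delta}{\Gamma,(\Diamond A)^s\vdash\Delta}\qquad
\frac{\Gamma\vdash A^{s\oplus t},\Delta}{\Gamma\vdash(\Diamond A)^s,\Delta}$$

$$\frac{\Gamma,A^{s\oplus1}\vdash\Delta}{\Gamma,(\circ A)^s\vdash\Delta}\qquad
\frac{\Gamma\vdash A^{s\oplus1},\Delta}{\Gamma\vdash(\circ A)^s,\Delta}\qquad
\frac{\Gamma,A^{s\oplus x}\vdash A^{s\oplus x\oplus1},\Delta}{\Gamma,A^s\vdash A^{s\oplus t},\Delta}\ \mathrm{IND}$$

where the *eigentoken* $x$ does not occur in $s,\Gamma,\Delta$. In IND, $A$ is the *induction formula*.

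In the calculus with past, $2_{\mathsf{LTL^P}}$, positions are triples $s=\langle r,S_1,S_2\rangle$, with $r\in\mathbb Z$ and $S_1,S_2$ finite sets of tokens. For a pair $t=\langle m,T\rangle$ as above,
$$s\oplus t=\langle r+m,\ S_1\setminus T,\ S_2\cup(T\setminus S_1)\rangle,$$
$$s\ominus t=\langle r-m,\ S_1\cup(T\setminus S_2),\ S_2\setminus T\rangle.$$
The rules are those above together with their mirror images, which use $\ominus$ and the past operators. In particular there is a backward induction rule. Identifying $\langle n,S\rangle$ with $\langle n,\varnothing,S\rangle$ makes $2_{\mathsf{LTL}}$ a subsystem of $2_{\mathsf{LTL^P}}$.

**Definition 3.1.** For a class $\mathcal F$ of formulas, $\mathrm I\mathcal F$ is $2_{\mathsf{LTL}}$ with induction formulas restricted to $\mathcal F$. The system $\mathrm{I^P}\mathcal F$ is $2_{\mathsf{LTL^P}}$ with both induction rules so restricted. Systems are compared by the sequents they derive. A *theorem* of a system is a formula $A$ such that $\vdash A^s$ is derivable for every $s$.

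### 3.2 Basic properties

**Lemma 3.2.** *The theorems of $\mathrm I\mathcal F$ are closed under modus ponens and $\Box$-necessitation. They include:*

- *the tautologies, the axioms of S4, $\Diamond A\leftrightarrow\neg\Box\neg A$, and $\Diamond\Box A\to\Box\Diamond A$;*
- *$\Box A\to\circ A$, and the equivalences commuting $\circ$ with the propositional connectives, $\Box$ and $\Diamond$;*
- *$\mathrm{Ind}(A)$ for $A\in\mathcal F$.*

*These statements and their mirror images also hold for $\mathrm{I^P}\mathcal F$, which in addition proves ${\circ}{\bullet}A\leftrightarrow A$ and ${\bullet}{\circ}A\leftrightarrow A$.*

*Proof.* Most of the derivations appear in [11, §5]. Modus ponens uses cut, and necessitation uses the given theorem at $s\oplus x$. The formulas of the first two items reduce to identity axioms when they are decomposed, eigentoken rules first. For example, ${\circ}\Box A\leftrightarrow\Box{\circ}A$ reduces to the identity on $A^{s\oplus1\oplus x}$, and $\Diamond\Box A\to\Box\Diamond A$ to the identity on $A^{s\oplus x\oplus y}$.

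For $\mathrm{Ind}(A)$, apply IND to
$$(\Box(A\to\circ A))^s,\ A^{s\oplus x}\vdash A^{s\oplus x\oplus1},$$
taking a fresh token for $t$, and introduce $\Box$ on the right.

Only fresh tokens are added to $s$, so the same derivations work for triples. Finally, $s\oplus1\ominus1=s=s\ominus1\oplus1$. ∎

**Remark 3.3.** Disregarding positions, every formula in a derivation is a subformula of the end-sequent or of a cut formula. This includes the induction formulas, since they occur in the conclusions of their rules.

## 4 Semantics

### 4.1 Frames and soundness

A *frame* is a triple $(W,\le,f)$, where $(W,\le)$ is a partial order with binary joins and $f:W\to W$ satisfies
$$w\le f(w),\qquad f(\{v:v\ge w\})=\{v:v\ge f(w)\}.$$
A frame is *two-sided* if it is a linear order in which every point has an immediate successor and an immediate predecessor, and $f$ is the successor map.

A *model* is a frame with a valuation. We interpret $\circ$ by $f$, and $\Box,\Diamond$ by $\le$. In two-sided models the past operators are interpreted by $f^{-1}$ and $\ge$. Every formula is equivalent to its normal form.

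**Lemma 4.1 (soundness).** *Consider a derivation whose end-sequent $\Gamma\vdash\Delta$ has all its formulas at position $0$. Suppose that $\mathrm{Ind}(A)$ holds everywhere in a model for each of its induction formulas $A$. For a derivation in $2_{\mathsf{LTL^P}}$, suppose also that the model is two-sided and that each $\mathrm{PInd}(A)$ holds everywhere. Then $\bigwedge\Gamma\to\bigvee\Delta$ holds everywhere in the model.*

*Proof.* Let $V$ be the set of maps from tokens to $\{-1,0,1\}$, ordered pointwise. For $s=\langle r,S_1,S_2\rangle$, let $v_s=\chi_{S_2}-\chi_{S_1}$ be the difference of the characteristic functions. For a monotone $h:V\to W$, put $[s]_h=f^r(h(v_s))$. Then
$$[s\oplus1]_h=f([s]_h),\qquad [s\oplus t]_h\ge[s]_h.$$

Suppose that $x$ does not occur in $s$ and that $u\ge[s]_h$. Choose $u'\ge h(v_s)$ with $f^r(u')=u$, and define
$$h'(v)=\begin{cases}h(v[x:=0])\vee u'&\text{if }v(x)=1,\\ h(v[x:=0])&\text{otherwise.}\end{cases}$$
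The map $h'$ is monotone, gives the same value as $h$ to positions without $x$, and satisfies $[s\oplus x]_{h'}=u$. In a two-sided frame the mirror facts hold, with minima in place of joins.

Read $A^s$ as "$A$ holds at $[s]_h$". The facts above show that the logical rules preserve truth under all monotone $h$. For IND, fix $h$ making the left context true and the right context false. Applying the premise to the maps $h'$ gives $A\to\circ A$ at every $u\ge[s]_h$, and $\mathrm{Ind}(A)$ gives the conclusion. Backward induction is symmetric. To finish, take $h$ constant. ∎

### 4.2 Letters, windows and tiles

In our countermodels each point carries a *letter*. This is either an atom, which is then the only atom true there, or $e$, meaning that no atom is true. We write $u^\omega$ and ${}^\omega u$ for infinite repetition to the right and to the left.

Fix $N\ge1$ and put $M=2N+1$. The *window* of a point $w$ is the sequence of letters at $f^i(w)$ for $0\le i\le N$, or for $|i|\le N$ in a two-sided model. It determines the value at $w$ of every open formula of radius at most $N$.

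The *tile* of an atom $b$ is the string $\bar b=e^Mb^Me^M$. In a concatenation of tiles, the windows of the points of a tile do not depend on the neighbouring tiles.

## 5 The future: collapse at the second level

In this section all formulas are future formulas.

### 5.1 $\Sigma_2$ induction is enough

Consider the maximal consistent sets over the theorems of $\mathrm I\Sigma_2$. Put $u\le v$ if $\Box A\in u$ always implies $A\in v$, and put $f(u)=\{A:\circ A\in u\}$. By Lemma 3.2 and the usual canonical model argument, $\le$ is a preorder, $u\le f(u)$, and truth at a point coincides with membership. This argument does not need closure under substitution.

Fix such a set $w$ and let $U=\{v:v\ge w\}$. We identify each formula with the subset of $U$ where it holds. This respects all connectives, because $U$ is upward closed.

A *segment* is a set $\Diamond A$ with $A\in\Sigma_1$. Segments are downward closed in $U$. They include $\varnothing$ and $U$, and they are closed under finite unions and under $\circ$.

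**Lemma 5.1.** *Let $A,B\in\mathcal B_1$.*

1. *$\Diamond A\subseteq A\cup{\circ}\Diamond A$.*
2. *If $A$ and $B$ are nonempty, some point of $A$ is comparable with some point of $B$.*
3. *The segments are linearly ordered by inclusion.*

*Proof.* (1) At a point outside $A\cup{\circ}\Diamond A$, both $\neg A$ and $\Box{\circ}\neg A$ hold. So $\mathrm{Ind}(\neg A)$ gives $\Box\neg A$.

(2) Otherwise the $\Sigma_2$ formula $G=\Diamond A\wedge\Diamond B$ is disjoint from both $A$ and $B$. By (1), $G\subseteq\circ G$. Since $w\in G$, induction gives $G=U$. This is impossible, because $A$ is nonempty.

(3) If $D$ and $E$ were incomparable segments, (2) applied to $D\setminus E$ and $E\setminus D$ would contradict downward closure. ∎

The next lemma removes one alternation.

**Lemma 5.2.** *Let $A$ be open and let $D,E$ be segments. If $X=A\wedge D\wedge\neg E$ is nonempty, then $\Diamond X=\Diamond(A\wedge D)$.*

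*Proof.* Let $G$ be the segment $\Diamond(A\wedge D)$. Clearly $\Diamond X\subseteq G$. Since $E$ is downward closed,
$$G\setminus E\subseteq\Diamond X.\tag{$*$}$$
Suppose that $v\in G\setminus\Diamond X$. Then $v\in E$.

A point of $X$ satisfies $\Box\neg E$. Hence $w$ satisfies $\Diamond\Box\neg E$, and so $\Box\Diamond\neg E$. Thus $\Box E$ fails at $v$. By $\mathrm{Ind}(E)$ there is $v'\ge v$ with $v'\in E$ and $f(v')\notin E$.

As $f(v')\ge v$, we have $f(v')\notin\Diamond X$. By $(*)$, $f(v')\notin G$. Therefore the $\mathcal B_1$ formula $Y=E\wedge\neg{\circ}G$ is nonempty.

By Lemma 5.1(2) there are comparable points $x\in X$ and $y\in Y$. Since $y\in E$ and $x\notin E$, we must have $y\le x$. So $y\in\Diamond X\setminus X$. Lemma 5.1(1) now gives $y\in{\circ}\Diamond X\subseteq\circ G$, contradicting $y\in Y$. ∎

**Theorem 5.3 (collapse).** *$\mathrm I\Sigma_2$ and $2_{\mathsf{LTL}}$ derive the same sequents.*

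*Proof.* Let $\mathfrak A$ be the Boolean algebra of subsets of $U$ generated by the open formulas and the segments. It is closed under $\circ$. By Lemma 5.1(3), each member is a finite union of sets $A\wedge D\wedge\neg E$ with $A$ open and $D,E$ segments. By Lemma 5.2, $\mathfrak A$ is therefore closed under $\Diamond$.

It follows that every formula $F$ agrees on $U$ with some $F'\in\mathcal B_1$. Since $\mathrm{Ind}(F')\in w$, also $\mathrm{Ind}(F)\in w$. The formula $F'$ depends on $w$, but the conclusion holds for every $w$. Hence $\mathrm{Ind}(F)$ is a theorem of $\mathrm I\Sigma_2$.

Now any application of IND on $F$ can be simulated, as in [11, §5.6]. Its premise yields $\Gamma\vdash(\Box(F\to\circ F))^s,\Delta$. Its conclusion follows by cuts, using $\mathrm{Ind}(F)$ and $(\Box F)^s\vdash F^{s\oplus t}$. ∎

### 5.2 The fragments below $\mathrm I\Sigma_2$

Only Lemma 5.1(2) used induction outside $\mathcal B_1$. By part (3) of that lemma, $\mathrm I\Sigma_2$ proves the linearity formula
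$$\mathrm{Lin}=\Box(\Diamond b\to\Diamond c)\vee\Box(\Diamond c\to\Diamond b),$$
where $b,c$ are distinct atoms. We now show that this use of $\Sigma_2$ induction cannot be avoided.

**Theorem 5.4 (the six fragments).** *The systems $\mathrm I\Sigma_1$ and $\mathrm I\Pi_1$ are incomparable, and*
$$\mathrm I\varnothing\ \subsetneq\ \mathrm I\Sigma_0\ \subsetneq\ \mathrm I\Sigma_1,\ \mathrm I\Pi_1\ \subsetneq\ \mathrm I\Pi_2\ \subsetneq\ \mathrm I\Sigma_2=2_{\mathsf{LTL}}.$$
*Moreover, $\mathrm I\Pi_2$ does not derive $\vdash\mathrm{Lin}^0$.*

*Proof.* The inclusions follow from the definitions and Theorem 5.3. The four underivability results below give all the separations. In each case we choose $N$ at least as large as the radii of the induction formulas of a supposed derivation, and apply Lemma 4.1. So it is enough to verify induction for normal forms of radius at most $N$.

*(a) $\mathrm I\varnothing$ does not derive $\mathrm{Ind}(b)$.* Take $\mathbb N$ with the successor map, and add a greatest point $\infty$ with $f(\infty)=\infty$. Label $\mathbb N$ by $b^\omega$ and $\infty$ by $e$. Then $\mathrm{Ind}(b)$ fails at $0$.

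*(b) $\mathrm I\Pi_1$ does not derive $\mathrm{Ind}(\Diamond b)$.* Use the same frame, with $\mathbb N$ labelled by $\bar b^{\,\omega}$ and $\infty$ by $e$. Then $\Diamond b$ holds exactly on $\mathbb N$, so its induction axiom fails.

Let $A\in\Pi_1$ satisfy the hypotheses of induction at a point of $\mathbb N$. Then $A$ holds at all later natural numbers, and one of these has the same window as $\infty$. Since $A$ is a positive combination of open formulas and $\Box$-formulas, it also holds at $\infty$.

*(c) $\mathrm I\Sigma_1$ does not derive $\mathrm{Ind}(b\to\Box\neg c)$.* Take $\mathbb N\times\{0,1\}$ with the product order and $f(n,i)=(n+1,i)$. Label $(0,0)$ by $e$ and $(0,1)$ by $b$. From $n=1$ on, label both rows by $e^Mc\,e^Mb\,e^\omega$.

The $\Pi_1$ formula $b\to\Box\neg c$ fails only at $(0,1)$, which is not a value of $f$. So its induction axiom fails at $(0,0)$.

For $n\ge1$, the points $(n,0)$ and $(n,1)$ satisfy the same formulas. All induction axioms hold in the upper row, and hence everywhere except possibly at $(0,0)$. Suppose $A\in\Sigma_1$ satisfies the hypotheses of induction there. Then $A$ holds on the lower row, and so at every $(n,1)$ with $n\ge1$. One of these points carries $b$ and has the same window as $(0,1)$. Since $A$ is a positive combination of open formulas and $\Diamond$-formulas, it holds at $(0,1)$ too.

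*(d) $\mathrm I\Pi_2$ does not derive $\mathrm{Lin}$.* Take a *trunk* $\mathbb N$, above it two mutually incomparable *branches* of type $\mathbb Z$, and above these a point $\infty$. Let $f$ be the successor map on the trunk and on each branch, with $f(\infty)=\infty$. This is a frame. Label the trunk and $\infty$ by $e$, and the branches by
$${}^\omega(\bar b\,\bar c)\,e^\omega\qquad\text{and}\qquad{}^\omega(\bar c\,\bar b)\,e^\omega.$$
The last $c$ of the first branch and the last $b$ of the second refute $\mathrm{Lin}$ at the root.

We claim that *if $A\in\Sigma_1$ holds at a point $v$, then it holds at all sufficiently early points of either branch that have the window of $v$.* We use induction on $A$. Open formulas, conjunctions and disjunctions are immediate. If $\Diamond B$ holds at $v$, then $B$ holds somewhere. Every window of the model occurs arbitrarily early in both branches, so by the induction hypothesis $B$ holds at a point of each branch. Then $\Diamond B$ holds at all earlier points.

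For $v$ in the trunk, the claim extends to $A\in\Pi_2$. Indeed, $A$ is a positive combination of $\Sigma_1$ formulas and $\Box$-formulas, and the latter persist from $v$ to both branches.

Now let $A\in\Pi_2$ satisfy the hypotheses of induction at $v\ne\infty$. If $v$ is in a branch, $A$ holds on the rest of that branch. If $v$ is in the trunk, $A$ holds on the rest of the trunk. By the claim it also holds arbitrarily early in each branch, and hence throughout both. In either case $A$ holds at $\infty$, which satisfies the same formulas as the points of the final stretches $e^\omega$. Induction at $\infty$ is trivial. ∎

### 5.3 Partial cut elimination

We adapt the standard elimination of free cuts [15]. Since $\oplus$ is idempotent on tokens, we first check substitution.

For $s=\langle n,S\rangle$, let $s[u/x]$ be $\langle n,S\setminus\{x\}\rangle\oplus u$ if $x\in S$, and $s$ otherwise. This operation commutes with adding $1$ and with adding a token other than $x$. It is also monotone in the componentwise order, so
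$$(s\oplus t)[u/x]=s[u/x]\oplus t'\quad\text{for some }t'.$$
Thus, after eigentokens are renamed apart from $x$ and $u$, substitution preserves all rules. It changes neither the height of a derivation nor its underlying formulas.

Call a cut *high* if its formula is not $\Sigma_2$. Write $\Gamma-F^s$ for $\Gamma$ with all occurrences of $F^s$ deleted.

**Lemma 5.5 (mix).** *Let $F\notin\Sigma_2$. Suppose that $\Gamma\vdash\Delta$ and $\Gamma'\vdash\Delta'$ have $\mathrm I\Sigma_2$-derivations whose high cuts are all on formulas smaller than $F$. Then so does $\Gamma,(\Gamma'-F^s)\vdash(\Delta-F^s),\Delta'$.*

*Proof.* We use induction on the sum of the heights, renaming eigentokens as needed. If either derivation is an axiom, structural rules suffice.

Suppose that the first derivation does not end with a logical rule introducing $F^s$ on the right. Apply the induction hypothesis to its premises, and recover the conclusion by its last rule and structural rules. This covers cuts. It also covers IND, because the induction formula is $\Sigma_2$ and so $F^s$ can occur only in the context. We proceed symmetrically if the second derivation does not end with a logical rule introducing $F^s$ on the left.

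Otherwise $F^s$ is principal in both. Let $F=\Box B$, with premises $\Gamma\vdash B^{s\oplus x},\Delta_1$ and $\Gamma'_1,B^{s\oplus t}\vdash\Delta'$. Substituting $t$ for $x$ in the first gives $\Gamma\vdash B^{s\oplus t},\Delta_1$ with the same height. Mix each of these two premises with the opposite conclusion, using the induction hypothesis. Then cut on $B^{s\oplus t}$ and contract.

The case of $\Diamond$ is dual. The cases of $\circ$ and the propositional connectives are treated in the same way, without substitution. All new cuts are on proper subformulas of $F$. ∎

**Theorem 5.6 (partial cut elimination).** *Every sequent derivable in $2_{\mathsf{LTL}}$ has a derivation whose cut formulas and induction formulas are all $\Sigma_2$. Cuts of level at most $1$ do not suffice, even with unrestricted induction.*

*Proof.* Take a derivation in $\mathrm I\Sigma_2$, by Theorem 5.3. Repeatedly apply Lemma 5.5 to a topmost cut among the high cuts of maximal size. Each step lowers that size or the number of high cuts attaining it, so the process ends.

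All subformulas of $\mathrm{Lin}$ are $\Pi_2$. By Remark 3.3, a derivation of $\vdash\mathrm{Lin}^0$ with cuts in $\mathcal B_1$ would lie in $\mathrm I\Pi_2$, contradicting Theorem 5.4. ∎

## 6 On the cost of simple cuts

The tools in Sections 6.1 and 6.2 apply to both languages.

### 6.1 A test sequent

Fix distinct atoms $p,q$. For a formula $D=\Diamond D'$ not containing $p$, let $\mathsf S(D)$ be the sequent
$$p^0,\ \big(\Box({\circ}D\to(p\to\circ p))\big)^0\ \vdash\ \big(\Box(D\wedge\neg{\circ}D\to p)\big)^0.$$
It says that if $p$ holds now and is preserved as long as $D$ lasts, then $p$ holds at the last point of $D$.

**Lemma 6.1.** *$\mathsf S(D)$ has a derivation of size $O(|D|)$ whose only cut formula and only induction formula is $D\to p$. If $D$ is a future formula, this derivation lies in $2_{\mathsf{LTL}}$.*

*Proof.* Let $H$ be the second hypothesis. The two rules for $\Diamond$ give $D^{x\oplus1}\vdash D^x$. From this we derive, without cut,
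$$H^0,(D\to p)^x\vdash(D\to p)^{x\oplus1}.$$
IND gives $H^0,(D\to p)^0\vdash(D\to p)^z$. Cut with $p^0\vdash(D\to p)^0$ and with $(D\to p)^z\vdash(D\wedge\neg{\circ}D\to p)^z$, and introduce $\Box$. The number of inferences does not depend on $D$. ∎

Say that a finite set $\Phi$ *suffices for* $\mathsf S(D)$ if this sequent has a derivation in $2_{\mathsf{LTL^P}}$ in which every induction formula belongs to $\Phi$ or is a subformula of $\mathsf S(D)$.

For a class $\mathcal F$ closed under subformulas, call a derivation *$\mathcal F$-bounded* if all its cut formulas are in $\mathcal F$, or all its induction formulas are. By Remark 3.3, an $\mathcal F$-bounded derivation of $\mathsf S(D)$ provides a sufficient set, namely its induction formulas that lie in $\mathcal F$.

### 6.2 Words with a gap

Fix a finite set $\Phi$. Choose $N\ge1$ at least as large as the radii of its members, and $K\ge1$ greater than their depths.

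Take the subformulas of their normal forms that begin with a quantifier, and replace each universal one by the normal form of its negation. Call the resulting set $Q$. Its cardinality is at most the number of quantifier occurrences in $\Phi$. Every member of $\Phi$ is equivalent to a Boolean combination of members of $Q$ and open formulas of radius at most $N$.

If $\Diamond A$ or $\blacklozenge A$ belongs to $Q$, then $A$ is equivalent to a positive combination of *components* of three kinds, where depth and level are compared with those of that member of $Q$:

- open formulas of radius at most $N$;
- members of $Q$ of smaller depth and no greater level;
- negations of members of $Q$ of smaller depth and smaller level.

A *word* is a model ${}^\omega e\,u\,e^\omega$ on $\mathbb Z$, where $u$ is a finite concatenation of tiles. We name it by $u$. The *core* and the *broken core* are
$$C=\bar p\,\bar q\,\bar p,\qquad C^*=\bar p\;p^\omega\;{}^\omega e\;\bar q\,\bar p.$$
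Replacing one occurrence of $C$ in a word $w$ by $C^*$ gives a two-sided model $w^*$ of order type $\mathbb Z+\mathbb Z$. Its *gap* lies between $p^\omega$ and ${}^\omega e$. The same windows occur in $C$ and in $C^*$.

**Lemma 6.2 (gap).** *Suppose that every member of $Q$ is constant in $w$ on the chosen occurrence of $C$. Suppose also that, in $w^*$, $D$ holds exactly up to and including the last $q$ of $C^*$. Then $\Phi$ does not suffice for $\mathsf S(D)$. Moreover, neither $\mathrm{Ind}(D\to p)$ nor $\mathrm{Ind}(p\wedge\circ D)$ is derivable at position $0$ with induction formulas in $\Phi$.*

*Proof.* At a point of the stretch $p^\omega$, the hypotheses of $\mathsf S(D)$ are true and its conclusion is false. The two stated induction axioms also fail there. By Lemma 4.1, it remains to verify $\mathrm{Ind}$ and $\mathrm{PInd}$ in $w^*$ for the members of $\Phi$ and the subformulas of $\mathsf S(D)$.

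*Step 1: the members of $Q$ remain constant.* We show by induction on depth that each member keeps its values outside the core, and has on $C^*$ the constant value it had on $C$.

Consider $\Diamond A$. By the induction hypothesis, $A$ keeps its values outside the core, and its value on $C$ and on $C^*$ is one and the same function of the window. So $A$ holds somewhere in $C$ if and only if it holds somewhere in $C^*$. It also has the same value at their last points. Hence $\Diamond A$ keeps its values outside the core and at both ends of the core. Being monotone, it is constant on $C^*$. The case of $\blacklozenge A$ is symmetric.

*Step 2: two criteria for induction.* Induction can fail only across the gap. Both axioms therefore hold for any $A$ that is constant *near the gap*, that is, on some interval with points on both sides of it.

They also hold if the value of $A$ on $C^*$ depends only on the window. If $A$ has the same value on the windows $p^M$ and $e^M$, it is constant near the gap. Otherwise it changes value in both directions inside each of the two tiles $\bar p$. Then $\Box(A\to\circ A)$ is false everywhere left of the gap, and $\blacksquare(A\to\bullet A)$ is false everywhere right of it.

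*Step 3: the formulas.* By Step 1, the second criterion covers $\Phi$. It also covers $p$, $\circ p$ and $p\to\circ p$.

Every formula without $p$ is constant near the gap, by induction on its construction. Indeed, a quantifier applied to a formula constant on an interval gives a formula constant on that interval, and $\circ,\bullet$ only shift the interval.

Four subformulas of $\mathsf S(D)$ remain: the two displayed $\Box$-formulas and their bodies. Near the gap the conclusion is false and the other three are true. ∎

To apply the lemma we need to keep the members of $Q$ from changing value on the core.

**Lemma 6.3 (shielding).** *Let a word contain a factor $vX_1\cdots X_K$, where $v$ and the $X_i$ are concatenations of tiles, and each $X_i$ contains every tile that occurs in the factor. Let $\Diamond A\in Q$. Suppose that all $\blacklozenge$-formulas in $Q$ of smaller level are constant on the factor. Then $\Diamond A$ is constant on $vX_1$. The mirror statement holds for $\blacklozenge A$.*

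*Proof.* Consider $\Diamond B\in Q$ of depth $d$ and of level at most that of $\Diamond A$. We prove by induction on $d$ that, if $\Diamond B$ holds at the first point of the factor, then it holds throughout $vX_1\cdots X_{K-d}$. This is enough, since $d<K$ and a false $\Diamond$-formula stays false.

Let $z$ be a witness for $B$. If $z$ lies beyond $X_{K-d}$, we are done. Otherwise choose $z'$ in $X_{K-d+1}$ with the same window as $z$. Every component of $B$ that holds at $z$ also holds at $z'$:

- open components depend only on the window;
- $\blacklozenge$-formulas and negated $\Diamond$-formulas persist to the right;
- negated $\blacklozenge$-formulas have smaller level, and so are constant on the factor;
- $\Diamond$-formulas hold at the first point and have smaller depth, so the induction hypothesis applies.

Thus $B$ holds at $z'$, which proves the claim. ∎

For future formulas the hypothesis on $\blacklozenge$ is vacuous.

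### 6.3 Depth cannot be bounded

**Theorem 6.4.** *For every $d$ there is a sequent derivable in $\mathrm I\Pi_1$ such that each of its derivations in $2_{\mathsf{LTL}}$ contains a cut formula and an induction formula of depth greater than $d$.*

*Proof.* Put $F_1=\Diamond q$ and $F_{j+1}=\Diamond(q\wedge\Diamond(\neg q\wedge F_j))$. The $\Sigma_1$ formula $F_j$ says that at least $j$ separate runs of $q$ meet the present or the future. Let $K=d+1$ and $D=F_{K+1}$. By Lemma 6.1, $\mathrm I\Pi_1$ derives $\mathsf S(D)$.

Let $\Phi$ be any finite set of future formulas of depth at most $d$, and take the word $C^{K+1}$. By Lemma 6.3, all members of $Q$ are constant on its first core. When that core is broken, $D$ holds exactly up to its last $q$. By Lemma 6.2, $\Phi$ does not suffice for $\mathsf S(D)$. ∎

### 6.4 Every alternation gives a speed-up

In this subsection $\Phi$ consists of future formulas. We store $n$ bits in a factor in such a way that reading them costs one alternation.

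Take atoms $b_{i,0},b_{i,1}$ for $1\le i\le n$. For $\alpha\in\{0,1\}^n$, the *register* with content $\alpha$ is
$$R_\alpha=(X_\alpha)^K,\qquad\text{where}\quad X_\alpha=\prod_{i=1}^n\bar b_{i,1-\alpha_i}\,\bar b_{i,\alpha_i}.$$
All registers use the same tiles. The bit $\alpha_i$ records which of $b_{i,0},b_{i,1}$ occurs last.

Call a factor of a word *$j$-quiet* if every member of $Q$ of level at most $j$ is constant on that factor together with the next point.

**Lemma 6.5 (overwriting).** *Let $w'$ be obtained from a word $w$ by replacing a $j$-quiet register $R_\alpha$ with $R_\beta$. Then every member of $Q$ of level at most $j+1$ keeps its values outside the register.*

*Proof.* Let $r,r'$ be the first points of the two registers, and let $y$ be the point following them. Nothing changes from $y$ on. For $\Diamond A\in Q$ of level at most $j+1$, we show by induction on depth that it has the same value at $r$ and $r'$, and that it keeps its values to their left.

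The second assertion follows from the first, since by the induction hypothesis $A$ keeps its values to the left of the register.

For the first, consider a member of $Q$ of smaller depth and of level at most $j$. It has the same value at $r'$, $r$ and $y$. So it has one constant value on both registers, and in particular so has each negated component of $A$.

Suppose that $\Diamond A$ holds at $r$, with witness $z$. If $z\ge y$, the same witness serves for $r'$. Otherwise choose $z'$ in the first copy of $X_\beta$ with the same window as $z$. The open and the negated components of $A$ agree at $z$ and $z'$. A $\Diamond$-component true at $z$ is true at $r$, hence at $r'$ by the induction hypothesis, and hence at $z'$ by Lemma 6.3. So $A$ holds at $z'$, and $\Diamond A$ holds at $r'$. The converse is symmetric. ∎

**Theorem 6.6 (speed-up).** *Fix $k\ge2$. There are sequents $\mathsf S_n$ of $2_{\mathsf{LTL}}$, for $n\ge1$, such that:*

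1. *$\mathsf S_n$ has a derivation of size $O(n^k)$ whose cut and induction formulas are $\Pi_{k+1}$;*
2. *$\mathsf S_n$ has $\mathcal B_k$-bounded derivations in $2_{\mathsf{LTL}}$, but the induction formulas of each of them contain at least $2^n$ quantifier occurrences in total.*

*Proof.* *The words.* Take new atoms $a_{i,0},a_{i,1}$ for $1\le i\le n$, and $m_1,\dots,m_k$. Let $T_0$ be a single *cell*, a slot to be filled with tiles, and put
$$T_i=T_{i-1}\,\bar a_{i,0}\,T_{i-1}\,\bar a_{i,1}.$$
Each of the $2^n$ cells of $T_n$ has an *address* $\alpha$, where $\alpha_i$ is $0$ or $1$ according as the cell lies in the first or second half of its copy of $T_i$.

We consider words $L_k\cdots L_1L_0$, where $L_0$ is a single cell and $L_j$ has the form $T_n\bar m_j$ for $j\ge1$. Every cell of $L_k$ holds the core $C$. Every other cell holds a register, with arbitrary content. Let $c_0$ be the cell $L_0$, and let $c_j$ be the cell of $L_j$ whose address is stored in $c_{j-1}$.

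*The sequent.* Put $D_0=q\vee\neg q$. For $1\le j\le k$, $1\le i\le n$ and $\varepsilon\in\{0,1\}$, define
$$B^j_{i,\varepsilon}=\Diamond\big(b_{i,\varepsilon}\wedge D_{j-1}\wedge\neg\Diamond(b_{i,1-\varepsilon}\wedge D_{j-1})\big),$$
$$E^j_{n+1}=\Diamond m_j,\qquad E^j_i=\Diamond\Big(E^j_{i+1}\wedge\bigvee_{\varepsilon}(a_{i,\varepsilon}\wedge B^j_{i,\varepsilon})\Big),\qquad D_j=E^j_1.$$
Let $D=\Diamond(q\wedge D_k)$ and $\mathsf S_n=\mathsf S(D)$.

By induction $D_j\in\Sigma_{j+1}$, and $|D_j|\le4n|D_{j-1}|+O(n)$. So $D\to p$ is a $\Pi_{k+1}$ formula of size $O(n^k)$, and Lemma 6.1 gives (1).

We claim that $D_j$ defines an initial segment that contains $c_j$ and meets no later cell. This is clear for $j=0$. Assume it for $j-1$, and let $c_{j-1}$ store $\alpha$. Throughout $L_j$, the formula $B^j_{i,\varepsilon}$ is true if $\varepsilon=\alpha_i$ and false otherwise. The segment $E^j_{n+1}$ ends in the tile following the copy of $T_n$ in $L_j$. If $E^j_{i+1}$ ends in the tile following a copy of $T_i$, then $E^j_i$ ends in the tile $\bar a_{i,\alpha_i}$ of that copy. Hence $D_j$ ends in the tile following the cell with address $\alpha$, as claimed.

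So $D$ holds exactly up to the last $q$ of $c_k$. This computation uses only the order of the occurrences of atoms other than $p$, and it remains correct when the core in $c_k$ is broken.

*The lower bound.* Bounded derivations exist by Theorem 5.6. Take one, let $\Phi$ be the set of its induction formulas in $\mathcal B_k$, and suppose that $|Q|<2^n$. In a word, each member of $Q$ changes value at most once. Each $L_j$ with $j\ge1$ therefore has a $j$-quiet cell, whatever the registers contain.

Start with arbitrary contents. The cell $c_0$ is $0$-quiet, because no member of $Q$ has level $0$. Suppose that $c_j$ is $j$-quiet and $j<k$. Choose a $(j+1)$-quiet cell of $L_{j+1}$ and write its address into $c_j$. The chosen cell becomes $c_{j+1}$, and by Lemma 6.5 it is still $(j+1)$-quiet.

After $k$ steps, every member of $Q$ is constant on $c_k$. By Lemma 6.2, $\Phi$ does not suffice for $\mathsf S_n$, a contradiction. Hence $|Q|\ge2^n$. ∎

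## 7 Adding the past

### 7.1 Completeness

We first identify the logic of $2_{\mathsf{LTL^P}}$. Given Lemma 3.2, the classical completeness argument for linear time [5, 9] can be run in both directions.

**Proposition 7.1.** *$\vdash A^0$ is derivable in $2_{\mathsf{LTL^P}}$ if and only if $A$ holds at every point of every model on $\mathbb Z$.*

*Proof.* Soundness follows from Lemma 4.1. Conversely, suppose that $A$ is not a theorem, and let $w$ be a maximal consistent set containing $\neg A$. We may assume that $A$ has only existential quantifier symbols, writing the universal ones with negations. By Lemma 3.2, $f(u)=\{B:\circ B\in u\}$ is a bijection on maximal consistent sets, with inverse given by $\bullet$.

The *type* of $u$ is the set of subformulas of $A$ that belong to $u$. Draw an edge from the type of each $u$ to the type of $f(u)$. In this finite graph every vertex has a successor and a predecessor.

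The proof of Lemma 5.1(1) now applies to all formulas. With Lemma 3.2 it gives the theorems
$$\Diamond B\leftrightarrow B\vee{\circ}\Diamond B,\qquad\blacklozenge B\leftrightarrow B\vee{\bullet}\blacklozenge B.$$
So the edges respect these recurrences, as well as the truth conditions of $\circ$ and $\bullet$.

Suppose that $\Diamond B$ belongs to the type of $u$. Let $R$ be the disjunction of the complete descriptions of the types reachable from it, itself included. Then $R\to\circ R$ belongs to every maximal consistent set, and so is a theorem. By necessitation and $\mathrm{Ind}(R)$, we get $\Box R\in u$. Hence $B\wedge R$ is consistent, and some reachable type contains $B$. The mirror statement holds for $\blacklozenge B$.

Build a path indexed by $\mathbb Z$, with the type of $w$ at $0$. Going forward, attend to each subformula $\Diamond B$ infinitely often, extending the path to a type containing $B$ whenever the current last type contains $\Diamond B$. Take at least one step at each stage, and do the same backward for the subformulas $\blacklozenge B$.

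By the recurrences, an unfulfilled eventuality persists along the path, so every eventuality is fulfilled. Induction on subformulas shows that truth on the path agrees with membership in the types. Thus $A$ fails at $0$. ∎

### 7.2 The hierarchy is strict

Lemma 5.2 rests on the fact that the last occurrence of a letter in an interval, if there is one, does not depend on the left end of the interval. With the past one can also locate first occurrences. Each end of an interval can then be used to define the opposite end of a smaller one, and this process can be repeated indefinitely.

**Theorem 7.2 (strictness).** *For every $n\ge0$:*

1. *some sequent derivable in $2_{\mathsf{LTL^P}}$ has no derivation whose cut formulas all have level at most $n$;*
2. *$\mathrm{I^P}\mathcal B_n$ is strictly contained in both $\mathrm{I^P}\Sigma_{n+1}$ and $\mathrm{I^P}\Pi_{n+1}$.*

*Proof.* Take new atoms $l_j,r_j$ for $1\le j\le n$. Put $\Lambda_0=\Theta_0=q\wedge\neg q$, and
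$$\Lambda_j=\Diamond(l_j\wedge\neg\Theta_{j-1}),\qquad\Theta_j=\blacklozenge(r_j\wedge\neg\Lambda_{j-1}),\qquad D=\Diamond(q\wedge\neg\Theta_n).$$
Then $\Lambda_j,\Theta_j\in\Sigma_j$ and $D\in\Sigma_{n+1}$.

Let $\Phi\subseteq\mathcal B_n$ be finite, with $N,K,Q$ as in Section 6.2. Define $W_{n+1}=C$ and, for $j=n,\dots,1$,
$$W_j=(Y_j\,\bar l_j)^K\;W_{j+1}\;(\bar r_j\,Y_j)^K,$$
where $Y_j$ consists of one copy of each tile occurring in $W_{j+1}$. We work in the word $W_1$, and $W_j$ always means the central occurrence.

*Every member of $Q$ of level at most $j$ is constant on $W_{j+1}$.* For $j=0$ this is vacuous. Assume that the members of level at most $j-1$ are constant on $W_j$. For $\Diamond$-formulas, apply Lemma 6.3 to the factor $W_{j+1}(\bar r_jY_j)^K$. For $\blacklozenge$-formulas, apply its mirror image to $(Y_j\bar l_j)^KW_{j+1}$. This proves the claim, so all members of $Q$ are constant on the central core.

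Break that core. Neither $l_j$ nor $r_j$ occurs in $W_{j+1}$ or $Y_j$. By induction on $j\ge1$, it follows that $\Lambda_j$ holds exactly up to the last $l_j$ before $W_{j+1}$, and $\Theta_j$ holds exactly from the first $r_j$ after $W_{j+1}$. So $D$ holds exactly up to the last $q$ of the broken core.

Lemma 6.2 therefore applies to every finite $\Phi\subseteq\mathcal B_n$. The sequent $\mathsf S(D)$ is derivable by Lemma 6.1 but has no $\mathcal B_n$-bounded derivation, which gives (1). Also, $\mathrm{I^P}\mathcal B_n$ proves neither the $\Sigma_{n+1}$ induction axiom $\mathrm{Ind}(p\wedge\circ D)$ nor the $\Pi_{n+1}$ induction axiom $\mathrm{Ind}(D\to p)$, which gives (2). ∎

## 8 Conclusions and future work

How far the analogy between temporal and arithmetical induction extends depends on the directions of time that the language can see. With both directions, alternation gives a strict hierarchy and cuts cannot be bounded, as in arithmetic. With the future alone, $\Sigma_2$ cuts and inductions derive everything, and the higher levels survive as a hierarchy of proof sizes.

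Several questions remain open. We have not given an upper bound matching Theorem 6.6, nor studied the decision problems of the five incomplete fragments. We do not know how $\mathrm{I^P}\Sigma_n$ and $\mathrm{I^P}\Pi_n$ compare for $n\ge1$. Finally, our arguments use the fact that a formula beginning with a quantifier changes value at most once along a line. This fails for Until, which will need a different method.
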